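# A Short Proof of Unbiasedness for Triangle Counting in Graph Streams Using Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note, we give a short, self-contained proof of the main theorem of Boldrin and Vandin on their algorithm Tonic: for every predictor, its global and local triangle estimates are unbiased at all times, on both insertion-only and fully dynamic streams. We view the sample as the top of a shuffled deck of cards, on which edges are written and from which they are erased. Writing and erasing do not move the cards, so all the required probabilities can be read off a single uniform permutation. In particular, the distribution of the sample size is never needed.

We also give a brief derivation of the variance comparison with waiting room sampling, in the form stated by its authors in December 2026, and show that the earlier form is false.

## 1 Introduction

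A streaming algorithm with bounded memory sees only some of the triangles of a graph. The usual remedy is to weight each observed triangle by the inverse of the probability of observing it [6]. Proving that the estimate is unbiased then amounts to proving that the algorithm uses the right probabilities.

Tonic [1] stores the most recent edges, the edges that a predictor regards as heavy, and a random sample of the remaining $\ell$ edges. Under deletions, the size $K$ of this sample is itself random. Even if one knows that samples of equal size are equally likely, the probability of holding two given edges is only determined as
$$\frac{\mathbb E[K(K-1)]}{\ell(\ell-1)}.$$
The established argument therefore has three steps: prove uniformity, find the distribution of $K$, and evaluate its first two moments [4, 9].

*Contributions.*

- We prove the unbiasedness theorem of [1], including its fully dynamic version, by replacing these three steps with one observation: the sampler keeps the top of a shuffled deck. The same argument covers insertions, deletions and all types of triangles. It assumes no result about reservoir sampling or random pairing.
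- For completeness, we derive the revised variance comparison of [2] from an orthogonal expansion. Two examples show how its hypotheses must be read and why the threshold in [1] cannot be kept. The main proof does not depend on this part.

## 2 Related Works

Reservoir sampling [10] was applied to triangle counting by De Stefani et al. [3], and Shin [8] added the waiting room in the algorithm WRS. It is folklore that a reservoir is the initial segment of an incremental Fisher–Yates shuffle (see [7] for shuffling and reservoirs). On insertion-only streams our proof reduces to this observation. Our contribution is to show that deletions need no further probability calculation.

Gemulla, Lehner and Haas [4] introduced random pairing. They proved that it is uniform and that its sample size is hypergeometric. The idea that an insertion takes the place of a random earlier deletion is theirs, and our blank cards implement it. Shin et al. [9] obtained triangle discovery probabilities from uniformity and the moments of the sample size. Boldrin and Vandin [1] quote uniformity and then use these probabilities in two lemmas with three cases each. Keeping placeholders for deleted edges also occurs in the algorithm GPS-A of Wang et al. [11]; our placeholders exist only in the analysis.

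The inequality in Proposition 2 is due to Boldrin and Vandin [2], and our derivation uses the standard decomposition of Hoeffding [5]. We claim no novelty for that part. We have seen the main text of [2] but not its appendix, so our comments on the authors' proofs refer to [1].

## 3 Preliminaries

A stream is a fixed sequence of updates to an initially empty simple graph. An update $(\{u,v\},\eta)$ inserts an absent edge if $\eta=+1$ and deletes a present edge if $\eta=-1$. Let $G^{(t)}$ be the graph after $t$ updates. It has $T^{(t)}$ triangles, of which $T_u^{(t)}$ contain the node $u$.

The memory budget $k$ is split into three integer capacities: $k\alpha$, $k(1-\alpha)\beta$, and $s=k(1-\alpha)(1-\beta)$. We assume $s\ge2$. This assumption is implicit in [1] and is necessary, since otherwise two light edges are never stored together.

### 3.1 Waiting Room and Predictor

The current edges are partitioned into the *waiting room* $\mathcal W$, the *heavy* edges $\mathcal H$, and the *light* edges $L$. The predictor $O_H$ is an arbitrary real-valued function on edges.

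An inserted edge joins $\mathcal W$. If $|\mathcal W|$ then exceeds $k\alpha$, the oldest edge of $\mathcal W$ moves to $\mathcal H$. If $|\mathcal H|$ then exceeds $k(1-\alpha)\beta$, an edge of $\mathcal H$ minimizing $O_H$ moves to $L$, with ties broken by a fixed rule. A deleted edge leaves whichever set contains it.

These rules do not consult the sample. Hence **$\mathcal W$, $\mathcal H$ and $L$ are not random**.

### 3.2 Reservoir Sampling and Random Pairing

Let $\ell=|L|$. The sampler keeps a set $\mathcal S_L\subseteq L$, initially empty, and two counters $d_b,d_g$, initially zero. It follows three rules.

- **(R1)** *An edge $e$ leaves $L$.* If $e\in\mathcal S_L$, remove it and increment $d_b$. Otherwise increment $d_g$.
- **(R2)** *An edge $e$ joins $L$ and $d_b+d_g>0$.* With probability $d_b/(d_b+d_g)$, add $e$ to $\mathcal S_L$ and decrement $d_b$. Otherwise decrement $d_g$.
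- **(R3)** *An edge $e$ joins $L$ and $d_b+d_g=0$.* If $|\mathcal S_L|<s$, add $e$. Otherwise, with probability $s/\ell$ (where $\ell$ counts $e$), let $e$ replace a uniformly random member of $\mathcal S_L$.

On an insertion-only stream only (R3) is used, and this is reservoir sampling.

## 4 Tonic and Its Estimates

Tonic stores $\mathcal W\cup\mathcal H\cup\mathcal S_L$. Put
$$N=\ell+d_b+d_g,\qquad q_j=\min\left\{1,\ \binom sj\Big/\binom Nj\right\}\quad(0\le j\le N).$$
When the update $(\{u,v\},\eta)$ arrives, Tonic first finds every node $w$ for which both $\{u,w\}$ and $\{v,w\}$ are stored. If $j$ of these two edges lie in $\mathcal S_L$, it adds $\eta/q_j$ to each of the counters $\hat T,\hat T_u,\hat T_v,\hat T_w$. All counters start at zero. It then updates its sets as in Section 3.

This describes both variants of the algorithm in [1]. In two places the pseudocode there differs from the accompanying prose, and we follow the prose: the reservoir fills up to $s$ edges, and the edge offered to it is the one joining $L$. As in [1], unbiasedness concerns the counters, before any rounding of negative outputs to zero.

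### 4.1 Analysis

We state the results here and prove them in Appendix A.

#### 4.1.1 Unbiasedness

**Theorem 1** (Boldrin and Vandin [1]). *For every insertion-only or fully dynamic stream, every predictor, every time $t\ge0$ and every node $u$,*
$$\mathbb E\big[\hat T^{(t)}\big]=T^{(t)}\qquad\text{and}\qquad\mathbb E\big[\hat T_u^{(t)}\big]=T_u^{(t)}.$$

By conditioning, the theorem also holds for a random predictor that is independent of the sampler's coins.

#### 4.1.2 Comparison with WRS

The comparison in [1, 2] concerns simplified algorithms on an insertion-only stream, with a fixed partition of all edges into $\mathcal H$ and $L$. An edge $e$ leaving the waiting room is retained independently with probability $\pi_e$. Given $0<p'<p<1$, WRS uses $\pi_e=p$ everywhere, while Tonic uses $\pi_e=1$ on $\mathcal H$ and $\pi_e=p'$ on $L$.

For a triangle $\tau$, let $A_\tau$ consist of those of its first two edges that have left the waiting room when its third edge arrives. If $I_e$ indicates that $e$ is retained, both estimates have the form
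$$\hat T=\sum_\tau\prod_{e\in A_\tau}\frac{I_e}{\pi_e}.$$
Let $\Delta(e)=|\{\tau:e\in A_\tau\}|$ be the number of triangles whose discovery requires retaining $e$. Set
$$T^H=\sum_{e\in\mathcal H}\Delta(e),\qquad T^L=\sum_{e\in L}\Delta(e),\qquad a=\frac1p-1,\qquad b=\frac1{p'}-1.$$

**Proposition 2** (cf. [2, Proposition 4.3]). *Let $\rho,c>0$. If $\Delta\ge\rho/c$ on $\mathcal H$ and $\Delta\le c\rho$ on $L$, then*
$$\operatorname{Var}[\hat T_{\rm WRS}]-\operatorname{Var}[\hat T_{\rm Tonic}]\ \ge\ \frac{a\rho}{c}\,T^H-\Big(c\rho(b-a)+\frac{b^2-a^2}{2}\Big)T^L.$$

Thus Tonic has the smaller variance whenever the right-hand side is positive. Appendix B shows that the sufficient condition originally given in [1] is false. It also shows that $\Delta$ cannot be read as the number of all triangles containing the edge.

## 5 Conclusion

The unbiasedness of Tonic rests on two facts. The predictor decides which edges are light without looking at the sample, and the sample is the top of a deck whose order is independent of what is written on it. Lemma 3 below holds for sets of any size, so it also gives the inclusion probabilities needed for counting larger subgraphs.

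## Appendix A: Proofs

### A.1 Probabilities Computation

**Lemma 3.** *At any time, $N$ is not random, and $\mathbb P[A\subseteq\mathcal S_L]=q_{|A|}$ for every $A\subseteq L$.*

*Proof.* Keep a deck of cards, initially empty, and number the cards in order of creation.

- When an edge leaves $L$, erase it from its card.
- When an edge joins $L$, write it on a uniformly random blank card. If there is none, first put a new card at the bottom and swap it with a uniformly random card, possibly itself.

Call the first $s$ positions the *top*. Let $\mathcal S_L$ be the set of edges written on top cards, let $d_b$ count the blank top cards, and let $d_g$ count the other blank cards.

*The deck simulates the sampler.* Erasing an edge is (R1), and writing on an existing blank card is (R2). If no card is blank, the new edge lands in a uniform position among $\ell$. For $\ell\le s$, all cards are in the top. For $\ell>s$, the new edge enters the top with probability $s/\ell$ and displaces a uniformly random top card. This is (R3).

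*The order is uniform.* The deck has $\ell+d_b+d_g=N$ cards. It grows exactly when $|L|$ reaches a new maximum, so $N$ is not random. The $N!$ sequences of swaps are equally likely. They give distinct orders, because the position of the newest card reveals the last swap, which can then be undone.

*The order is independent of the writing.* The order depends only on the swaps. Which numbered card carries which edge depends only on the choices of blank cards, and these ignore the order.

The edges of $A$ therefore occupy a uniformly random set of $j=|A|$ positions. This set lies in the top with probability $1$ if $N\le s$, and with probability $\binom sj/\binom Nj$ otherwise. ∎

### A.2 Unbiasedness of Tonic

*Proof of Theorem 1.* Consider an update $(\{u,v\},\eta)$, with all sets taken just before it. The update creates or destroys one triangle $\{u,v,w\}$ for each common neighbor $w$ of $u$ and $v$. Each such triangle changes $T,T_u,T_v,T_w$ by $\eta$.

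Let $A$ be the non-random set of light edges among $\{u,w\}$ and $\{v,w\}$. Both edges are stored exactly when $A\subseteq\mathcal S_L$. So this triangle changes $\hat T,\hat T_u,\hat T_v,\hat T_w$ by
$$\eta\,\frac{\mathbf 1[A\subseteq\mathcal S_L]}{q_{|A|}},$$
where $q_{|A|}>0$ because $|A|\le2\le s$. By Lemma 3, this change has expectation $\eta$.

The counters change in no other way, and both the counters and the true counts start at zero. Summing over the first $t$ updates proves the theorem. ∎

### A.3 Tonic vs WRS: Variance Comparison

*Proof of Proposition 2.* The variables $Z_e=I_e/\pi_e-1$ are independent, with mean $0$ and variance $x_e=1/\pi_e-1$. Expanding $\hat T=\sum_\tau\prod_{e\in A_\tau}(1+Z_e)$ gives
$$\hat T-T=\sum_e\Delta(e)Z_e+\sum_{\tau:\,A_\tau=\{e,f\}}Z_eZ_f,$$
where $T$ is the number of triangles and the last sum is over those with $|A_\tau|=2$.

Two edges lie in at most one common triangle, so these monomials are distinct. They are orthogonal, since the product of two distinct ones contains some $Z_e$ exactly once. Hence
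$$\operatorname{Var}[\hat T]=\sum_e\Delta(e)^2x_e+\sum_{\tau:\,A_\tau=\{e,f\}}x_ex_f.\tag{1}$$

In passing from WRS to Tonic, $x_e$ falls from $a$ to $0$ on $\mathcal H$ and rises from $a$ to $b$ on $L$. In the second sum only the pairs inside $L$ increase, and there are at most $T^L/2$ of them. Thus
$$\operatorname{Var}[\hat T_{\rm WRS}]-\operatorname{Var}[\hat T_{\rm Tonic}]\ge a\sum_{e\in\mathcal H}\Delta(e)^2-(b-a)\sum_{e\in L}\Delta(e)^2-(b^2-a^2)\frac{T^L}2.$$
Finally, use $\Delta(e)^2\ge(\rho/c)\Delta(e)$ on $\mathcal H$ and $\Delta(e)^2\le c\rho\,\Delta(e)$ on $L$. ∎

## Appendix B: Details on the Variance Statement

For $\rho\ge3$ and $c\ge1$, with $\Delta\ge\rho/c$ on $\mathcal H$ and $\Delta<c\rho$ on $L$, it is asserted in [1] that $\operatorname{Var}[\hat T_{\rm Tonic}]\le\operatorname{Var}[\hat T_{\rm WRS}]$ whenever
$$\frac{T^H}{T^L}>3\,\frac{(1/p'^2-1/p^2)+c\rho(1/p'-1/p)}{(1/p-1)(3+4\rho/c)}.\tag{2}$$

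### B.1 The Original Threshold

Take $p=1/2$, $p'=1/3$, $c=1$, $\rho=30$, and a waiting room of size $200$. The stream has three parts:

1. Disjoint copies of $K_{90,100}$ and $K_{100,100}$. The heavy edges are exactly those of the first graph.
2. $5700$ isolated edges.
3. $30$ new nodes joined to every node of the first graph, and $29$ new nodes joined to every node of the second. The edges of each new node arrive consecutively.

For every triangle $\tau$, the set $A_\tau$ is a single edge of one of the two bipartite graphs. So $\Delta$ equals $30$ on the first graph, $29$ on the second, and $0$ elsewhere. The ratio $T^H/T^L=27/29$ exceeds the right-hand side of (2), which is $35/41$. Yet (1) gives
$$\operatorname{Var}[\hat T_{\rm WRS}]=9000\cdot30^2+10^4\cdot29^2=16{,}510{,}000,$$
$$\operatorname{Var}[\hat T_{\rm Tonic}]=2\cdot10^4\cdot29^2=16{,}820{,}000.$$
The two algorithms even have the same expected memory at the end: each retains on average $18{,}000$ of the $36{,}000$ edges that leave the waiting room.

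### B.2 The Definition of Heaviness

Suppose that $\Delta(e)$ instead counted all triangles containing $e$, apart from those discovered entirely within the waiting room. Stream three internally disjoint paths of length two from $u$ to $v$. Flush the waiting room with isolated edges, insert $\{u,v\}$ as the only heavy edge, and flush it again.

Under this reading, the hypotheses hold with $\rho=3$ and $c=1$, and we have $T^H=3$ and $T^L=6$. For $p'$ close enough to $p$, condition (2) holds and the lower bound in Proposition 2 is positive. However, the three triangles are discovered independently, so
$$\operatorname{Var}[\hat T_{\rm Tonic}]=3(1/p'^2-1)>3(1/p^2-1)=\operatorname{Var}[\hat T_{\rm WRS}].$$
Both forms of the comparison therefore fail under this reading.
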